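# Pricing Data Collaboration When Agents Keep Their Data: A Coding Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Alaei, Daei Naby, Makhdoumi and Malekian showed that personalized thresholds and prices optimally sell a jointly learned estimator to agents with private data quality. In their model, an agent cannot use her data without the platform. We study their Gaussian task when she can. Payments still depend only on quality reports, which are public and precede the data.

For independent qualities with positive continuous densities on a compact interval, we prove that every mechanism leaves $\Omega(1/\sqrt{d\ln d})$ of the surplus uncollected in dimension $d$. We find the exact leading constant, under both Bayesian and ex-post incentives, and match it by hiding the estimator among random decoys. With two agents, a common parameter and qualities uniform on $[1,Q]$, threshold pricing loses a factor of order $\ln Q$ already for $d=1$, and adding Gaussian noise does not help. Finally, suppose that quality is a matrix and the platform knows the parameter. Mechanisms that ignore an agent's own upload can then be held to an arbitrarily small share of the surplus, while testing the upload collects almost all of it in high dimension.

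## 1 Introduction

A firm that uploads records to a learning platform normally keeps a copy. It can train alone if the fee is too high, and it can combine what it buys with what it already has. The firms with the best data are then the least willing to pay, so a platform that posts one price must either exclude them or undercharge the rest.

Alaei et al. [1] prove that threshold pricing is optimal, under regularity, when the platform can only grant or withhold the estimator and a refused agent gets nothing. This paper asks how far such pricing can be improved when agents keep their data, and where improvement stops.

### Overview of the Model and Results

We use the Gaussian task of [1] with $d$ coordinates. The platform may send arbitrary messages. Agents may misreport quality, falsify uploads and post-process messages. The benchmark is the surplus $W$, the total gain in accuracy from pooling all data.

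Our first result is a lower bound with a matching construction. Under Assumption 1, the optimal revenue is $W-(C+o(1))/\sqrt{d\ln d}$ for an explicit $C>0$. The construction works as follows:

- The platform estimates an agent's parameter from the other agents' data and shuffles this estimate into a list of decoys.
- An agent who claims better data pays less but receives a longer list, in which she needs data of the claimed quality to find the real entry.

The lower bound also covers mechanisms that audit an agent's upload. With scalar quality, auditing therefore does not improve even the constant $C$.

Our second result shows that the gain over threshold pricing is unbounded even for $d=1$ and uniform priors. There the platform sells the estimate modulo a number chosen by the buyer.

Our third result concerns multidimensional quality, a direction raised in [1]. For a platform that knows the parameter, auditing becomes indispensable: without it, no constant share of $W$ can be guaranteed.

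### Related Work

**Selling Information.** Our problem is related to [2, 3]. Selling only complete information is known to be far from optimal in some models with private beliefs or preferences [4, 5]. Our example also rules out all linear Gaussian versions of the product.

Three papers are closest. Huang, Zhao and Zhong [6] study buyers with private datasets under our timing, and prove that a posted price is optimal for regular hypothesis-testing problems. Skënderaj [7] extracts the full surplus when all wrong actions are equally bad and the seller can correlate its signal with the buyer's. Cavounidis, Furlan and Georgiadis-Harris [8] screen buyers with signals that reveal the state to one type and nothing to others, so the idea of private data as a key is already in their work. Exact extraction fails in our setting, and we determine the unavoidable loss.

**Verifying Reports.** Transfers contingent on correlated signals can eliminate rents [9]. Like [1], we exclude data-dependent transfers. The test in Section 4 follows Chen, Zhu and Kandasamy [10], who degrade what an agent receives when her upload disagrees with others' data.

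**Coding.** Residues are a standard way to code for a receiver with side information [11]. Our analysis of decoys adapts threshold decoding and channel dispersion [12] and resolvability [13]. Dytso et al. [14] use moment bounds to study estimation-error transitions on the scale $1/\sqrt d$. Our lower bound needs a sharp estimate in the tail of such a transition, when the message may depend on a falsified upload.

Section 2 sets up the model. Section 3 treats scalar quality, Section 4 treats matrix quality, and Section 5 concludes. Proofs are in the appendix.

## 2 Environment

Agent $i\in[n]$ wants to estimate $\theta_i\in\mathbb R^d$. The vectors $(\theta_{1k},\dots,\theta_{nk})$, $k\in[d]$, are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma_{ii}=1$. Her data are $s_i=\theta_i+z_i$, with independent noise $z_i\sim\mathcal N(0,I/q_i)$. The qualities $q_i\sim F_i$ are private and independent.

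**Assumption 1.** *Each $F_i$ has a positive continuous density $f_i$ on a compact interval $\mathcal Q\subset(0,\infty)$. Every row of $\Sigma$ has a nonzero off-diagonal entry.*

**Mechanisms.** Before seeing data, agents report qualities $\hat{\mathbf q}$. The reports are published, and agent $i$ pays $p_i(\hat{\mathbf q})$. She then observes $s_i$ and uploads any vector she likes. The platform sends her a private message $m_i$, which is a randomized function of all reports and uploads. A mechanism is *blind* if $m_i$ does not depend on agent $i$'s own upload.

**Values.** Agent $i$ forms her best estimate $\hat\theta_i$ from everything she knows. Her value is her gain over working alone,
$$\frac1{1+q_i}-\frac1d\,\mathbb E\|\hat\theta_i-\theta_i\|^2,$$
and her utility is value minus payment.

**Platform's Problem.** A mechanism is *Bayesian feasible* if, when the others are honest, honest reporting and uploading is optimal for every type and gives nonnegative expected utility. It is *ex-post feasible* if this holds conditionally on every $\mathbf q_{-i}$, still in expectation over the data. Let $\mathrm{OPT}^{\rm B}_d$ and $\mathrm{OPT}^{\rm ep}_d$ be the suprema of expected revenue over the two classes.

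### 2.1 The Value of Collaboration

Fix $i$ and let $y=\mathbb E[\theta_i\mid \mathbf s_{-i}]$. Then $y\sim\mathcal N(0,rI)$, where $r=r_i(\mathbf q_{-i})$ is continuous. Under Assumption 1, $r_i$ ranges over a compact subset of $(0,1)$, whose maximum we call $r_i^*$. Define
$$N=1-r+\frac1q,\qquad u=\frac{rN}{r+N},\qquad \beta=\frac1{qN},\qquad w=\beta^2u=\frac{r}{(1+q)(1+(1-r)q)}. \tag{1}$$
For an agent of quality $q$, Gaussian conditioning gives
$$s_i\mid\mathbf s_{-i}\sim\mathcal N(y,NI),\qquad y\mid s_i\sim\mathcal N(\mu,uI),\qquad \mathbb E[\theta_i\mid\mathbf s]=\beta y+(1-\beta)s_i,$$
where $\mu=rs_i/(r+N)$. For any estimate $\hat y$ of $y$, using $\beta\hat y+(1-\beta)s_i$ therefore has value
$$w(q,r)-\beta^2\,\mathbb E\|y-\hat y\|^2/d. \tag{2}$$
Her best estimate has this form, with $\hat y$ her posterior mean. The surplus $W=\sum_i\mathbb E\,w(q_i,r_i)$ does not depend on $d$ and bounds every feasible revenue.

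## 3 Optimal Revenue

### 3.1 Preliminary Definitions

Write $w'=\partial w/\partial q<0$, and let
$$\delta=\frac1{\sqrt{d\ln d}},\qquad V=\frac12\Big(1-\frac{u^2}{r^2}\Big),\qquad J=\frac{w^2}{4V}=\frac{r}{2q^4N^2(r+2N)}.$$
Here $V$ is the dispersion [12] of the Gaussian channel from $y$ to $s_i$. The quantity $J$ increases in $r$. It will also arise as the Fisher information about $q$ that an agent cannot remove by rescaling her upload.

To treat both feasibility notions together, $\bar{\mathbb E}$ denotes averaging over $\mathbf q_{-i}$ in the Bayesian case and evaluation at the given $\mathbf q_{-i}$ in the ex-post case. A positive continuous function $c(q,r)$ is *balanced* if
$$\bar{\mathbb E}\big[c\,w\sqrt J\big]=\bar{\mathbb E}|w'|\quad\text{for every }q\in\mathcal Q. \tag{3}$$

### 3.2 A Lower Bound and a Matching Mechanism

> **Algorithm 1: Decoy Mechanism** (for agent $i$ and large $d$)
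>
> **Input:** a balanced $c$, and a discount $\eta_d\to0$ specified in the proof.
>
> 1. Compute $r$ and $y$ from the other agents' reports and uploads.
> 2. For each $a$ in a finite grid of $\mathcal Q$ with mesh at most $1/d$, evaluate $u,w,V,c$ at $(a,r)$ and set
> $$\nu=\frac{r^2}u,\qquad x=\sqrt{\ln\frac{d}{2\pi c^2}},\qquad M=\Big\lceil\exp\Big(\frac d2\Big(\ln\frac\nu u-1+\frac r\nu\Big)-x\sqrt{dV}\Big)\Big\rceil.$$
> 3. Item $a$ lists $y$ and $M-1$ independent $\mathcal N(0,\nu I)$ vectors in random order. Its price is $\bar{\mathbb E}[w(1-c\delta)]-\eta_d\delta$.
> 4. Assign the option that maximizes the $\bar{\mathbb E}$-utility of type $\hat q_i$, where the options are these items and buying nothing.

**Theorem 1.** *Under Assumption 1, as $d\to\infty$ with $n$, $\Sigma$ and the priors fixed,*
$$W-\mathrm{OPT}^{\rm ep}_d=\frac{1+o(1)}{\sqrt{d\ln d}}\sum_i\mathbb E\frac{|w'(q_i,r_i)|}{\sqrt{J(q_i,r_i)}},\qquad
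W-\mathrm{OPT}^{\rm B}_d=\frac{1+o(1)}{\sqrt{d\ln d}}\sum_i\mathbb E\frac{|w'(q_i,r_i)|}{\sqrt{J(q_i,r_i^*)}}.$$
*Blind mechanisms achieve both expansions. The first is achieved by Algorithm 1 with $c=|w'|/(w\sqrt J)$, which uses the priors only through $\mathcal Q$. Under it, each agent's error per coordinate is within $O(\delta)$ of her error under full pooling.*

An honest agent loses about a fraction $c\delta$ of her value to the decoys. Overstating her quality lowers her price but raises this loss, and (3) makes the two effects cancel at the margin. The Bayesian constant is smaller because the platform can concentrate the screening on profiles where the others' data are best. In [1], by contrast, the Bayesian optimum is ex-post feasible.

### 3.3 An Unbounded Gap in Every Dimension

Call a mechanism *linear* if $m_i$ is a linear function of the uploads plus independent Gaussian noise. The coefficients and noise covariance may depend on the reports and on a public lottery. This class includes every Gaussian mechanism in [1], since those send the posterior mean or nothing. It also includes projections and noisy versions of the estimator.

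The *residue mechanism* offers, for every $L>0$, the vector $y\bmod L$ at price $0.3L^2/\pi^2$. It assigns each reported type her favorite item, or nothing.

**Theorem 2.** *Let $n=2$, $\theta_1=\theta_2$, and let both qualities be uniform on $[1,Q]$. For every $d\ge1$, as $Q\to\infty$:*

*(i) $W=(2\ln Q+O(1))/Q$;*

*(ii) every Bayesian feasible linear mechanism earns at most $2/(Q-1)$;*

*(iii) the residue mechanism is blind and ex-post feasible, and earns at least $\frac8{15}W-O(1/Q)$.*

So the optimality of threshold pricing does not extend to agents who keep their data, even up to a constant factor. The order $\ln Q$ is the worst possible on $[1,Q]$ (Appendix A).

## 4 What if Quality Is Multidimensional?

An agent's data may be precise in some directions and poor in others. Consider one agent, and suppose the other contributors' data reveal $\theta\sim\mathcal N(0,I_d)$ to the platform exactly. Her type is a matrix $0\preceq K\preceq I$. She observes $\mu\sim\mathcal N(0,I-K)$, and $\theta-\mu\sim\mathcal N(0,K)$ is independent of $\mu$. Her stand-alone error, and hence her surplus, is $\operatorname{tr}K/d$. The timing is unchanged.

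**Theorem 3.** *In this setting:*

*(i) There is a feasible mechanism, independent of the prior, under which every type pays at least $\operatorname{tr}K/d-O(d^{-1/8})$.*

*(ii) For every integer $k\ge2$ there are $W_k>0$ and, for infinitely many $d$, a prior with surplus $W_k$ under which every feasible blind mechanism earns at most $2W_k/k$. These priors use singular matrices $K$.*

Part (ii) covers every menu of statistical experiments about $\theta$, including any code. The reason is that a message which helps an agent with small, evenly spread uncertainty also helps one whose much larger uncertainty lies in a random subspace of proportionally small dimension.

## 5 Conclusion

When agents keep their Gaussian data, threshold pricing can be improved by an unbounded factor, and Theorem 1 gives the asymptotic limit of all improvements. Inspecting an agent's upload has no effect on the leading loss for scalar quality, but it can raise revenue by an unbounded factor for matrix quality.

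We have not determined the exact optimum for $d=1$, or the best error term in Theorem 3(i). It also remains open whether a polynomial-time mechanism and decoder can attain the constants of Theorem 1.

# Supplementary Materials

## A Additional Details

**Menus.** Algorithm 1 and the residue mechanism are feasible by construction. An agent's report only selects the best option for the reported type, buying nothing is an option, and her upload does not affect her own outcome. Honest uploading is thus weakly optimal.

**Message Length.** The lists in Algorithm 1 have exponential length. If $b$ divides $d$, the platform can instead apply the chosen $b$-dimensional item independently to each block of $b$ coordinates. Values per coordinate are those of dimension $b$. Messages then have length $de^{O(b)}$, and the loss is $O(1/\sqrt{b\ln b})$.

**Tightness in Theorem 2.** Fix $r$ and any prior on $[1,Q]$. Let $R=\sup_t t\,\mathbb P(w\ge t)$ be the best revenue from posting a price for $y$. By (1), $w(1,r)/w(Q,r)\le Q^2$. Integrating $\mathbb P(w\ge t)\le R/t$ gives $\mathbb Ew\le R(1+2\ln Q)$.

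## B Proofs of Main Results

### Proof of Theorem 1: the lower bound

Fix a feasible mechanism, an agent $i$ and $\epsilon>0$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over mechanisms and quality profiles.

Given $\mathbf q_{-i}$, let $\mathbb E_a$ denote expectation when agent $i$ is honest and has type $a$. Let $\hat y_a(s_i,m_i)$ be her posterior mean of $y$, and put $\Lambda=\|y-\hat y_a\|^2/d$. By the Jensen and Minkowski inequalities, every fixed moment of $\Lambda$ is $O(1)$. Let $U(a)\ge0$ be her utility and $X(a)=\bar{\mathbb E}[\beta^2\mathbb E_a\Lambda]$. By (2),
$$\bar{\mathbb E}[w-p_i]=X(a)+U(a). \tag{B.1}$$

**Step 1: a deviation.** Let type $q$ report $a$, upload $\tilde s=e^{\kappa(q-a)}s_i$, and estimate $y$ by $\hat y_a(\tilde s,m_i)$, where
$$\kappa=\frac1{a^2(r+2N(a,r))}.$$
Given $\mathbf s_{-i}$, her upload has law $\mathcal N(e^{\kappa(q-a)}y,\ e^{2\kappa(q-a)}N(q,r)I)$. Let $R_q$ be the density of this law relative to the one at $q=a$. The platform applies the same message rule to both, so feasibility and (2) give
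$$U(q)\ge\bar{\mathbb E}\big[w(q,r)-\beta(q,r)^2\,\mathbb E_a[\Lambda R_q]-p_i(a,\mathbf q_{-i})\big], \tag{B.2}$$
with equality at $q=a$.

For fixed $d$ and small $|q-a|$, the Gaussian likelihood ratio $R_q$ is continuously differentiable in $L^2$, with derivative bounded uniformly in $(a,r)$. Applying (B.2) in both directions shows that $U$ is Lipschitz. Hence, for almost every $a$,
$$U'(a)=\bar{\mathbb E}\big[w'-(\beta^2)'\,\mathbb E_a\Lambda-\beta^2\,\mathbb E_a[\Lambda S]\big], \tag{B.3}$$
where $S=\partial_qR_q|_{q=a}$. With $Z=(s_i-y)/\sqrt N$, differentiation gives
$$S=\kappa\sum_{k=1}^d\Big(\frac{y_kZ_k}{\sqrt N}-\frac r{2N}(Z_k^2-1)\Big).$$
Thus $S$ is a sum of $d$ i.i.d. centered, uniformly subexponential terms, each of variance $\kappa^2(r/N+r^2/(2N^2))=J(a,r)$.

**Step 2: a small error cannot change quickly.** Put $\bar J(a)=J(a,r)$ in the ex-post case and $\bar J(a)=J(a,r_i^*)$ in the Bayesian case, so that $J\le\bar J$. Let $t=(1+\epsilon)\sqrt{\bar J}/\delta$. For small $\lambda>0$,
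$$\ln\mathbb E_ae^{-\lambda S}\le d\big(\bar J\lambda^2/2+O(\lambda^3)\big).$$
Taking $\lambda=t/(d\bar J)$ gives $\mathbb P_a(-S>t)=O(d^{-(1+\epsilon)^2/2})$.

Every fixed $L^p$ norm of $S$ is $O(\sqrt d)$. Hölder's inequality, with exponent $1+\epsilon$ on the indicator, yields
$$\mathbb E_a\big[\Lambda|S|\mathbf 1\{-S>t\}\big]=O\big(\sqrt d\cdot d^{-(1+\epsilon)/2}\big)=o(1).$$
So $-\mathbb E_a[\Lambda S]\le t\,\mathbb E_a\Lambda+o(1)$. Since $|(\beta^2)'|=O(\beta^2)$, equation (B.3) gives, for large $d$,
$$(1+2\epsilon)X(a)\ge\frac{\delta}{\sqrt{\bar J(a)}}\big(U'(a)+\bar{\mathbb E}|w'|-o(1)\big). \tag{B.4}$$

**Step 3: rents cannot replace errors.** Take a $C^1$ function $\chi$ with $0\le\chi\le f_i$ that vanishes at the endpoints of $\mathcal Q$. Since $U\ge0$ and $f_i$ is bounded below,
$$\int\frac{\chi U'}{\sqrt{\bar J}}=-\int U\Big(\frac\chi{\sqrt{\bar J}}\Big)'\ge-C_\chi\int Uf_i,$$
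with $C_\chi$ independent of $d$. Integrate (B.4) against $\chi$. Once $C_\chi\delta\le1$, we obtain
$$(1+2\epsilon)\int(X+U)f_i\ge\delta\Big(\int\frac{\chi\,\bar{\mathbb E}|w'|}{\sqrt{\bar J}}-o(1)\Big).$$
In the ex-post case, average this over $\mathbf q_{-i}$. Divide by $\delta$ and let $d\to\infty$, then let $\chi\to f_i$ in $L^1$ and $\epsilon\to0$. Summing (B.1) over agents proves both lower bounds on the loss. ∎

### Proof of Theorem 1: the construction

Fix a balanced $c$. Let $\phi=\mathbb E\|y-\hat y\|^2/(u(q,r)d)$ when type $q$ receives item $a$ and uses her posterior mean. By (2), her value is $w(q,r)(1-\phi)$. Write $q=a+h\delta$ and $h_d=(\ln d)^{1/4}$. The following lemma is proved in Appendix C.

**Lemma B.1.** *Uniformly in $q,a,r$, with $c$ and $J$ evaluated at $(a,r)$:*

*(i) if $|h|\le h_d$, then $\phi=(1+o(1))\,c\delta e^{-\sqrt Jh}$;*

*(ii) if $-\ln^2d\le h\le-h_d$, then $\phi\ge\delta\ln^3d$ for large $d$;*

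*(iii) if $h\le-\ln^2d$, then $\phi=1-o(1)$.*

The utility of type $q$ from item $a$ is $(\eta_d+\Delta)\delta$, where
$$\Delta=\bar{\mathbb E}\Big[\frac{w(q,r)-w(a,r)}\delta+w(a,r)c-\frac{w(q,r)\phi}\delta\Big].$$
On $|h|>h_d$ we have $\Delta\to-\infty$ uniformly, by three cases:

- If $h>h_d$, the first term is $-\Omega(h)$ and the others sum to at most $O(1)$.
- In range (ii), $\Delta\le O(\ln^2d)-\Omega(\ln^3d)$.
- In range (iii), $\delta\Delta=-\bar{\mathbb E}w(a,r)+o(1)$.

For $|h|\le h_d$, put $\psi(t)=e^{-t}-1+t\ge0$. Part (i), equation (3) and the inequality $e^{-t}\le2\psi(t)+2$ give
$$\Delta=-(1+o(1))\,\bar{\mathbb E}\big[wc\,\psi(\sqrt Jh)\big]+o(1). \tag{B.5}$$

The grid point nearest to $q$ has $h=o(1)$, so its $\Delta$ tends to zero uniformly. Since $\Delta$ does not involve $\eta_d$, we can choose $\eta_d\to0$ so that this item always has positive utility. Every type then buys an item with $\Delta\ge-\eta_d$. The convex function $\psi$ vanishes only at $0$, so (B.5) forces $h=o(1)$ for the item bought. Type $q$ therefore pays
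$$\bar{\mathbb E}\,w(q,r)-\delta\,\bar{\mathbb E}[w(q,r)c(q,r)]+o(\delta),$$
and her excess error is $w\phi=O(\delta)$.

The choice $c=|w'|/(w\sqrt J)$ proves the ex-post claims. In the Bayesian case, use the balanced functions
$$c_j=e^{jr}\,\frac{\bar{\mathbb E}|w'|}{\bar{\mathbb E}[e^{jr}w\sqrt J]}.$$
Since $r_i^*$ is the top of the support of $r_i$, we have $\bar{\mathbb E}[wc_j]\to\bar{\mathbb E}|w'|/\sqrt{J(q,r_i^*)}$ boundedly as $j\to\infty$. Letting $j$ grow slowly enough with $d$ completes the proof. ∎

### Proof of Theorem 2

**(i)** For agent 1, $r=q_2/(1+q_2)$ and $w=\frac1{1+q_1}-\frac1{1+q_1+q_2}$. The first term has mean $\frac{\ln((Q+1)/2)}{Q-1}$. The second has mean at most
$$\frac1{(Q-1)^2}\int_0^{Q-1}\!\!\int_0^{Q-1}\frac{ds\,dt}{s+t}=\frac{2\ln2}{Q-1}.$$

**(ii)** An agent can subtract the contribution of her own upload from a linear message. What remains is jointly Gaussian with $\theta_i$ and independent of $z_i$. Given the reports and the lottery, her value is therefore
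$$\frac1d\sum_{k=1}^d\Big(\frac1{1+q}-\frac1{1+q+\lambda_k}\Big)$$
for some $\lambda_k\ge0$ that do not depend on her true quality $q$. Each summand $g$ is 1-Lipschitz in $q$ and satisfies $0\le g\le1/(1+q)$ and $g'\le-g/(1+q)$.

Let $v(q)$ and $U(q)$ be her honest interim value and utility. By the envelope theorem, $U$ is Lipschitz and $U'\le-v/(1+q)$ almost everywhere. Thus
$$\int_1^QU=(Q-1)U(Q)-\int_1^Q(q-1)U'\ge\int_1^Q\frac{q-1}{q+1}\,v.$$
Her expected payment is
$$\frac1{Q-1}\int_1^Q(v-U)\le\frac1{Q-1}\int_1^Q\frac{2\,dq}{(1+q)^2}\le\frac1{Q-1}.$$

**(iii)** Coordinates are independent, so take $d=1$. Given $s_i$, the message is equivalent to $\xi\bmod L$, where $\xi=y-\mu\sim\mathcal N(0,u)$. If $\rho$ is the density of this residue, then $\mathbb E[\xi\mid\xi\bmod L]=-u\rho'/\rho$. By (2), the item has value $\beta^2u^2\int_0^L\rho'^2/\rho$.

Put $\tau=4\pi^2u/L^2$ and $\alpha=e^{-\tau/2}$. Then $\rho(t)=\vartheta(2\pi t/L)/L$, where, by Jacobi's triple product,
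$$\vartheta(\omega)=1+2\sum_{k\ge1}\alpha^{k^2}\cos k\omega=\prod_{j\ge1}(1-\alpha^{2j})\,\big|1+\alpha^{2j-1}e^{\mathrm i\omega}\big|^2.$$
Expanding the logarithm of the product gives
$$(\ln\vartheta)'=-2\sum_{k\ge1}(-1)^{k+1}\frac{\alpha^k}{1-\alpha^{2k}}\sin k\omega.$$
Parseval's identity for $\vartheta'\cdot(\ln\vartheta)'$ now shows that the utility from item $L$ is
$$\frac{L^2}{2\pi^2}\big(\beta^2\tau^2H(\tau)-0.6\big),\qquad H(\tau)=\sum_{k\ge1}(-1)^{k+1}\frac{k\,e^{-k(k+1)\tau/2}}{1-e^{-k\tau}}.$$
This utility is continuous in $L$. It tends to $0$ as $L\to0$ and to $-\infty$ as $L\to\infty$, so a best option exists.

For $\tau\ge2$, the terms of $H$ decrease in absolute value and $\tau^2/(e^\tau-1)$ is decreasing. Hence
$$4H(2)\ge4\Big(\frac1{e^2-1}-\frac{2e^{-6}}{1-e^{-4}}\Big)>0.605,\qquad \tau^2H(\tau)\le\frac{\tau^2}{e^\tau-1}<0.6\quad\text{for }\tau\ge\tfrac94.$$

If $q_2\ge500q_1$, then $\beta^2\ge0.996$ for agent 1, so $\tau=2$ gives her positive utility. She therefore buys an item, necessarily with $\tau<9/4$, and pays $1.2u/\tau\ge\frac8{15}u\ge\frac8{15}w$. The remaining profiles contribute at most
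$$\mathbb E\Big[\frac1{1+q_1}\cdot\frac{500q_1}{Q-1}\Big]=O(1/Q)$$
to her surplus. Agent 2 is symmetric. ∎

### Proof of Theorem 3

**(i)** Put $\eta=d^{-1/8}$. For each $\ell\in\{0,1/d,\dots,3\}$, offer the following test at price $(1-\eta)\ell$. The agent submits a guess $g$. She receives $\theta$ if $\|g-\theta\|^2\le\ell d$, and nothing otherwise.

The direct mechanism uses her report and upload to choose $\ell$ and $g$ optimally on her behalf. An optimal $g$ exists because her value is continuous in $g-\mu$ and vanishes at infinity. Since item $0$ is free, the mechanism is feasible.

Given $\mu$ and $g$, the pass/fail bit moves her posterior mean along a single line. It therefore reduces her total squared error by at most $\|K\|\le1$. After a pass, at most $\ell d$ remains to be removed. So item $\ell$ gives utility at most $\eta\ell+1/d$.

Now let $w=\operatorname{tr}K/d$ and $\Lambda=\|\theta-\mu\|^2/d$. Then $\mathbb E\Lambda=w$, $\operatorname{Var}\Lambda\le2/d$ and $\mathbb E\Lambda^2\le3$. The Chebyshev and Cauchy–Schwarz inequalities give
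$$\mathbb E\big[\Lambda\mathbf 1\{\Lambda>w+d^{-1/4}\}\big]\le\sqrt6\,d^{-1/4}.$$
Choosing the smallest $\ell\ge w+d^{-1/4}$ and $g=\mu$ thus gives utility at least $\eta w-O(d^{-1/4})$. Her best item must therefore have $\ell\ge w-O(d^{-1/8})$, which proves (i).

**(ii)** Let $P_T$ be the orthogonal projection onto a subspace $T$. An agent's *share* from a message is her value divided by her surplus. The following lemma is proved in Appendix C.

**Lemma B.2.** *For every $\epsilon\in(0,1)$ there are $A\ge1/\epsilon$ and $\lambda\in(0,1)$, with $1/\lambda$ an integer, such that the following holds for all large multiples $D$ of $1/\lambda$. Let $\dim T=D$ and $0<u\le\lambda/(2A)$. Suppose a message generated from $\theta$ alone gives type $uP_T$ the share $\gamma$. If $T'\subset T$ is a uniformly random subspace of dimension $\lambda D$, then the same message gives type $(Au/\lambda)P_{T'}$ an average share of at least $\gamma-4\epsilon$.*

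Take $\epsilon=1/(5k)$, and let $d$ be a large multiple of $\lambda^{-(k-1)}$. For $j=0,\dots,k-1$, a level-$j$ type is $u_jP_T$, where $T$ is a uniformly random subspace of dimension $\lambda^jd$ and $u_j=\frac12(\lambda/A)^{k-1-j}$. Its surplus is $w_j=u_0A^j$. Give level $j$ probability proportional to $1/w_j$. The resulting surplus $W_k$ does not depend on $d$.

In a feasible blind mechanism, let $\gamma_j$ and $p_j$ be the average share and payment at level $j$. Participation gives $p_j\le\gamma_jw_j\le w_j$.

A level-$(j+1)$ type with subspace $T'$ can report a level-$j$ type with a uniformly random $T\supset T'$. Then $T$ is uniform, and $T'$ is uniform within $T$. By Lemma B.2,
$$\gamma_{j+1}w_{j+1}-p_{j+1}\ge(\gamma_j-4\epsilon)w_{j+1}-p_j.$$
Since $p_j/w_{j+1}\le1/A\le\epsilon$, it follows that $p_{j+1}/w_{j+1}\le\gamma_{j+1}-\gamma_j+5\epsilon$. Summing gives $\sum_jp_j/w_j\le\gamma_{k-1}+5\epsilon k\le2$. The revenue is $(W_k/k)\sum_jp_j/w_j\le2W_k/k$. ∎

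## C Auxiliary Technical Lemmas

**Lemma C.1.** *Suppose that, given $s$, the vector $y$ has the $\mathcal N(\mu,uI)$ density $\varphi$. Shuffle $y$ among $M-1$ independent draws from a positive density $g$, and let $\hat y$ be its posterior mean given $s$ and the list. Put $\imath=\ln(\varphi/g)$ and $\epsilon_\pm=\mathbb P(\imath(y)\le\ln M\pm2\ln d)$. Then*
$$\epsilon_--3\sqrt{\epsilon_-/d}-\frac4d\ \le\ \frac{\mathbb E\|y-\hat y\|^2}{ud}\ \le\ \epsilon_++2\sqrt{\epsilon_+/d}+\frac{10}d.$$

**Proof.** Let $\xi=y-\mu$, and call a vector $v$ *near* if $\|v-\mu\|^2\le2ud$. The variable $\|\xi\|^2/(ud)$ has mean $1$ and variance $2/d$. So $y$ is near with probability at least $1-2/d$, and every event $E$ satisfies
$$\Big|\frac{\mathbb E[\|\xi\|^2\mathbf 1_E]}{ud}-\mathbb P(E)\Big|\le\sqrt{2\,\mathbb P(E)/d}. \tag{C.1}$$

*Upper bound.* Output a near entry with $\imath>\ln M+2\ln d$ if one exists, and $\mu$ otherwise. The event $E$ that $y$ fails to qualify has probability at most $\epsilon_++2/d$. Since $\int e^{\imath}g=1$, the event $E'$ that some decoy qualifies has probability at most $d^{-2}$ given $(s,y)$. The squared error is at most $\|\xi\|^2\mathbf 1_E+(2\|\xi\|^2+4ud)\mathbf 1_{E'}$. Now apply (C.1).

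*Lower bound.* Let $\chi(v)$ indicate that $v$ is near and $\imath(v)\le\ln M-2\ln d$. Let $E=\{\chi(y)=1\}$, so that $\epsilon_--2/d\le\mathbb P(E)\le\epsilon_-$. With $b=\hat y-\mu$,
$$\mathbb E\|y-\hat y\|^2\ge\mathbb E[\|\xi\|^2\mathbf 1_E]-\mathbb E\big[(2\langle b,\xi\rangle-\|b\|^2)\mathbf 1_E\big]. \tag{C.2}$$
Let $\mathbb E_0$ denote expectation when all entries $v_1,\dots,v_M$ are drawn from $g$, independently of $s$. Define
$$Z=\frac1M\sum_je^{\imath(v_j)}\chi(v_j),\qquad Y=\frac1M\sum_je^{\imath(v_j)}\chi(v_j)(v_j-\mu).$$
By a change of measure, the last expectation in (C.2) equals
$$\mathbb E_0\big[2\langle b,Y\rangle-\|b\|^2Z\big]\le\mathbb E_0\frac{\|Y\|^2}{Z}\le\sqrt{2ud}\;\mathbb E_0\|Y\|,$$
with $0/0=0$. Given $s$, the mean of $Y$ is $\mathbb E[\xi\mathbf 1_E\mid s]$. Applying Cauchy–Schwarz in each unit direction shows that its norm is at most $\sqrt{u\,\mathbb P(E\mid s)}$. Since $e^{\imath}\chi\le M/d^2$, the total conditional variance of $Y$ is at most $2u/d$. Hence $\mathbb E_0\|Y\|\le\sqrt{u\epsilon_-}+\sqrt{2u/d}$. Substituting in (C.2) and using (C.1) proves the claim. ∎

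### Proof of Lemma B.1

We use Cramér's theorem in the following form [15]. If $\zeta_k$ are i.i.d. with mean $0$, variance $1$ and $\mathbb Ee^{b|\zeta_1|}\le B$ for some $b>0$, then
$$\mathbb P\Big(\sum_{k\le d}\zeta_k\le-t\sqrt d\Big)=(1+o(1))\,\mathbb P(\mathcal N(0,1)\ge t)$$
uniformly for $0\le t\le2\sqrt{\ln d}$, at a rate depending only on $b$ and $B$.

Apply Lemma C.1 to type $q$ and item $a$, and write $u_q=u(q,r)$. Then $\imath(y)$ is the sum of the $d$ i.i.d., uniformly subexponential terms
$$\frac12\ln\frac\nu{u_q}-\frac{\xi_k^2}{2u_q}+\frac{y_k^2}{2\nu}.$$
Their mean is $\frac12(\ln(\nu/u_q)-1+r/\nu)$, which is positive at $q=a$. Since $\operatorname{Cov}(\xi_k,y_k)=u_q$ and $\nu=r^2/u_a$, their variance is
$$\sigma^2=\frac12+\frac{r^2}{2\nu^2}-\frac{u_q}\nu=V(q,r)+\frac{(u_a-u_q)^2}{2r^2}.$$
This is bounded away from zero.

From (1), $-\partial_q\ln u=w$. So $\epsilon_\pm$ is the probability that the standardized sum is at most $-x_\pm$, where
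$$x_\pm=\frac1\sigma\Big(x\sqrt{V(a,r)}+\frac{\sqrt d}2\int_a^qw(t,r)\,dt\Big)+O\Big(\frac{\ln d}{\sqrt d}\Big). \tag{C.3}$$
For $|h|\le\ln^2d$, Taylor expansion gives
$$x_\pm=x+h\sqrt{J/\ln d}+O(\ln^3d/\sqrt d). \tag{C.4}$$

**(i)** Here $x_\pm\sim\sqrt{\ln d}$ and $x_\pm^2/2=x^2/2+\sqrt Jh+o(1)$. Also $e^{-x^2/2}=c\sqrt{2\pi/d}$. By Cramér's theorem and the Gaussian tail estimate,
$$\epsilon_\pm=(1+o(1))\frac{e^{-x_\pm^2/2}}{\sqrt{2\pi\ln d}}=(1+o(1))\,c\delta e^{-\sqrt Jh}.$$
This is $d^{-1/2+o(1)}$, so the error terms in Lemma C.1 are negligible.

**(ii)** By (C.4) and the monotonicity of distribution functions, the same computation gives $\epsilon_-\ge(1-o(1))c\delta e^{\sqrt Jh_d}$. This exceeds $2\delta\ln^3d$ for large $d$, and Lemma C.1 then gives $\phi\ge\epsilon_-/2$.

**(iii)** By (C.3), $x_-\le O(\sqrt{\ln d})-\Omega(\ln^{3/2}d)$. Chebyshev's inequality gives $\epsilon_-\to1$. Lemma C.1 and the bound $\phi\le1$ finish the proof. ∎

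### Proof of Lemma B.2

Both types know the component of $\theta$ orthogonal to $T$. Append it to the message $m$ and work inside $T\cong\mathbb R^D$. The first type observes $\theta+\sigma z$, where $z$ is standard Gaussian and $\sigma^2=u/(1-u)\in[u,2u]$. Because the message is generated from $\theta$ alone, $z$ is independent of $(\theta,m)$.

Let $\hat\theta(\cdot,m)$ be her estimator, and define the set of points at which it beats the noise:
$$\mathcal S_m=\Big\{v:\ \mathbb P_z\big(\|\hat\theta(v+\sigma z,m)-v\|\le(1-\tfrac\epsilon2)\sigma\sqrt D\big)\ge\epsilon\Big\}.$$
Her mean squared error is $(1-\gamma)uD$. By Markov's inequality, her squared error is at most $(1-\epsilon)uD\le(1-\epsilon/2)^2\sigma^2D$ with probability at least $\gamma-\epsilon$. Therefore
$$\mathbb P(\theta\in\mathcal S_m)\ge\gamma-2\epsilon. \tag{C.5}$$

**Step 1: $\mathcal S_m$ is sparse.** This step quantifies the classical principle that an estimator can be superefficient only on a small set. Choose $\ell_0\ge1$ with $\ell_0^2/(1+\ell_0^2)\ge(1-\epsilon/8)^2$. Fix $m$, and let $v\sim\mathcal N(v_0,\ell^2I)$ for any $v_0$ and any $\ell\ge\ell_0\sigma$.

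Given $v+\sigma z$, the vector $v$ is spherical Gaussian with variance at least $(1-\epsilon/8)^2\sigma^2$ per coordinate. Among balls of a given radius, such a law gives the most mass to the one centered at its mean. The chi-square lower tail therefore gives
$$\mathbb P\big(\|\hat\theta(v+\sigma z,m)-v\|\le(1-\tfrac\epsilon4)\sigma\sqrt D\big)\le e^{-3c_0D} \tag{C.6}$$
for some $c_0=c_0(\epsilon)>0$.

Let $\zeta=\min\{\epsilon/4,\sqrt{c_0}\}$, and suppose $\|v-v'\|\le\zeta\sigma\sqrt D$ for some $v'\in\mathcal S_m$. By Cauchy–Schwarz, every set $B$ satisfies
$$\mathbb P_z(v'+\sigma z\in B)^2\le e^{\zeta^2D}\,\mathbb P_z(v+\sigma z\in B).$$
Take $B=\{s:\|\hat\theta(s,m)-v'\|\le(1-\epsilon/2)\sigma\sqrt D\}$. Then, conditionally on such a $v$, the event in (C.6) has probability at least $\epsilon^2e^{-c_0D}$. Hence
$$\mathbb P\big(\operatorname{dist}(v,\mathcal S_m)\le\zeta\sigma\sqrt D\big)\le\epsilon^{-2}e^{-2c_0D}. \tag{C.7}$$

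**Step 2: a random subspace avoids $\mathcal S_m$.** Set $A=8\ell_0^2/\epsilon$. Choose an integer $1/\lambda\ge16$ with $(1+32\sqrt A/\zeta)^\lambda\le e^{c_0}$. Realize $T'$ as the range of a standard Gaussian $D\times\lambda D$ matrix $G$, independent of $(\theta,m)$.

The singular values of $G$ lie within $\sqrt{\lambda D}+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$ [16]. They therefore lie in $[\sqrt D/2,2\sqrt D]$ with probability $1-o(1)$.

By the volume bound, the annulus $\{b\in\mathbb R^{\lambda D}:\ell_0\sigma\le\|b\|\le8\sqrt A\,\sigma\}$ contains a $(\zeta\sigma/2)$-net of at most $e^{c_0D}$ points. Given $(\theta,m)$, we have $\theta+Gb\sim\mathcal N(\theta,\|b\|^2I)$ for each net point $b$. Apply (C.7) and a union bound. With probability $1-o(1)$,
$$\text{no }v\in\mathcal S_m\cap(\theta+T')\text{ satisfies }\ 2\ell_0\sigma\sqrt D\le\|v-\theta\|\le4\sigma\sqrt{AD}. \tag{C.8}$$

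**Step 3: decoding.** The second type knows a point $\mu'$ with $\theta-\mu'\in T'$, and $\|\theta-\mu'\|^2/(AuD)\to1$ in $L^2$. Let her output a point of $\mathcal S_m\cap(\mu'+T')$ within distance $2\sqrt{AuD}$ of $\mu'$ if one exists, and $\mu'$ otherwise.

Suppose that (C.8) holds and $\|\theta-\mu'\|\le2\sqrt{AuD}$. Any point she finds is within $4\sigma\sqrt{AD}$ of $\theta$, so by (C.8) its squared error is at most $4\ell_0^2\sigma^2D\le\epsilon AuD$. She finds a point whenever $\theta\in\mathcal S_m$.

The excluded events have probability $o(1)$. Her output always lies within $2\sqrt{AuD}$ of $\mu'$, so they contribute $o(AuD)$ to her mean squared error. By (C.5), that error is at most
$$\big(\epsilon+\mathbb P(\theta\notin\mathcal S_m)+o(1)\big)AuD\le(1-\gamma+4\epsilon)AuD$$
for large $D$, uniformly over messages. Her stand-alone error is $AuD$, so her share is at least $\gamma-4\epsilon$. ∎
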